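# Tight Bounds on Solver Calls for Single-Weight Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation tells a person how much their weight in an objective function must change for the decision they wanted to become optimal. For weighted sums of integer variables, Korikov, Shleyfman and Beck compute it by binary search, with $O(\log R)$ solver calls for $R$ candidate weights. We determine the optimal number of black-box calls, up to constant factors, when the person's variable lies in a known range $\{0,\dots,U\}$. If a call may restrict the domain of that one variable, a randomized algorithm finds the exact explanation with $O(\min\{\log R,\ \log U,\ \sqrt{\log R}+\log\log U\})$ expected calls, and this is optimal. With only the calls used by binary search, the optimal number is $\Theta(\min\{U,\ \log R/\log(2+\log R/\log U)\})$. Neither randomization alone nor domain restrictions alone improve the latter bound.

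## 1 Introduction

When an optimization model allocates appointments or services, the people affected may want to know what would have led to another outcome. Counterfactual explanations [Wachter *et al.*, 2017] answer with the smallest change to the input that produces that outcome. Finding the change usually means solving the model repeatedly, so the number of solves is a natural measure of cost.

Suppose that a hospital minimizes the sum of appointment times weighted by acuity, and a patient asks why their appointment is not within a month. Korikov *et al.* [2021] proved that the acuity scores yielding such an appointment form a half-line. Binary search therefore finds the smallest one among $R$ candidates with $O(\log R)$ solves.

In this paper, we improve that bound and show how far it can be improved. Our main algorithm re-solves the model while confining the patient's variable to random sets of values. If the variable is at most $U$, it needs $O(\sqrt{\log R}+\log\log U)$ solves in expectation. A variant needs $O(\log U)$, however large the weights are. We also find the optimal bound when no such confinement is allowed. It is $O(\log R/\log\log R)$ when $U\le 2^{\sqrt{\log R}}$, for example. For $R=U=M$, our results are as follows.

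| Constraints added to the model | Deterministic | Randomized |
|---|---|---|
| The user's constraint or its negation | $\Theta(\log M)$ | $\Theta(\log M)$ |
| Any bounds on the user's variable | $\Theta(\log M)$ | $\log M/(\log\log M)^2$, up to a factor $O(\log\log\log M)$ |
| Any domain for the user's variable | $\Theta(\log M)$ | $\Theta(\sqrt{\log M})$ |

Section 2 gives background and Section 3 defines the problem. Section 4 states the theorems and develops the algorithms, and Section 5 proves the lower bounds. The last sections cover limitations and related work.

## 2 Background

### 2.1 Nearest Counterfactual Explanations

We use the framework of Korikov *et al.* [2021]. The forward problem is $\min\{c\cdot x: x\in X\}$, where $X\subseteq\mathbb N_0^n$ and $c\in\mathbb N_0^n$. A user asks why the solution violates a constraint $\psi: x_j\le m_0$, with $m_0\in\mathbb N_0$. The solutions satisfying $\psi$ are the *foils* and form the set $X_\psi$. The others are *factual* and form $X_\psi^c$. We call these two sets the *sides*.

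The Nearest Counterfactual Explanation (NCE) problem asks for the weight $\lambda^*\in\mathbb N_0$ closest to $c_j$ such that some foil is optimal when $\lambda^*$ replaces $c_j$.

### 2.2 Binary Search

Let $g(x)=\sum_{i\ne j}c_ix_i$. Up to a term independent of $x$, the cost of $x$ at weight $\lambda$ is

$$\ell_x(\lambda)=g(x)+\lambda(x_j-m_0).$$

Call $d(x)=|x_j-m_0|$ the *distance* of $x$. The slope of $\ell_x$ is $-d(x)\le0$ for a foil and $d(x)\ge1$ for a factual solution.

For $A\subseteq X$, let $v_A(\lambda)=\min_{x\in A}\ell_x(\lambda)$, with $v_\emptyset=+\infty$. Write $F=v_{X_\psi}$ and $G=v_{X_\psi^c}$. A foil is optimal at $\lambda$ iff $F(\lambda)\le G(\lambda)$. As $F$ is non-increasing and $G$ is increasing, these weights form a half-line [Korikov *et al.*, 2021, Theorem 2].

A *bracket* is an interval $(a,b]$ with integer endpoints that contains $\lambda^*$. To *test* an integer $\lambda$ with $a<\lambda<b$, we compute $F(\lambda)$ and $G(\lambda)$. We then set $b=\lambda$ if $F(\lambda)\le G(\lambda)$, and $a=\lambda$ otherwise. From a bracket of length $R$, binary search finds $\lambda^*$ with $\lceil\log R\rceil$ tests [Korikov *et al.*, 2021, Proposition 1]. All logarithms are to base 2.

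## 3 Problem Definition

An algorithm is given $c$, $\psi$, the original optimal solution, and integers $R,U\ge4$. It is promised that $\lambda^*\le c_j+R$ and that $x_j\le U$ for all $x\in X$. Its only further access to $X$ is through a solver.

**Definition 3.1** (Solve). *A solve specifies $\lambda\in\mathbb N_0$ and $S\subseteq\{0,\dots,U\}$. It returns an optimal solution of*

$$\min\{g(x)+\lambda x_j: x\in X,\ x_j\in S\},$$

*or reports infeasibility. In a **domain solve**, $S$ is arbitrary. In an **interval solve**, $S$ is an interval. In a **plain solve**, $S$ is $\{0,\dots,m_0\}$, $\{m_0+1,\dots,U\}$ or $\{0,\dots,U\}$.*

Binary search uses plain solves. In the scheduling example, a domain solve gives one patient a calendar of permitted times.

The *complexity* of the NCE problem is the least number of solves that an algorithm can guarantee over all instances and all tie-breaking rules of the solver. For randomized algorithms we count the expected number. Our algorithms always return $\lambda^*$, while our randomized lower bounds hold even if errors are allowed with probability $1/3$.

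### 3.1 Restrictions

We keep the four restrictions of Korikov *et al.* [2021].

1. The foil constraint bounds one variable, and only that variable's weight may change.
2. No foil is optimal for the original weights. Hence $X_\psi^c\neq\emptyset$ and $(c_j,c_j+R]$ is a bracket.
3. The feasible set does not depend on the weights.
4. Some foil exists.

The known bound $U$ is an additional assumption. Throughout, $L=\log R$, $u=\log U$ and $[K]=\{1,\dots,K\}$. All implied constants are absolute.

## 4 Weighted Sums of Integer Variables

### 4.1 Theoretical Results

**Theorem 1.** *For randomized algorithms with domain solves, the complexity of the NCE problem is*

$$\Theta\Big(\min\big\{\log R,\ \log U,\ \sqrt{\log R}+\log\log U\big\}\Big).$$

*The upper bound uses only domains that can be imposed with $(\log U)^{O(1)}$ linear constraints and auxiliary binary variables.*

The next theorem covers the setting of binary search. It also shows that Theorem 1 needs both of its ingredients.

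**Theorem 2.** *For deterministic algorithms with plain solves, the complexity of the NCE problem is*

$$\Theta\left(\min\left\{U,\ \frac{\log R}{\log(2+\log R/\log U)}\right\}\right).$$

*The same holds for randomized algorithms with plain solves, and for deterministic algorithms with domain solves.*

Randomization already helps when we may only tighten the bounds on $x_j$.

**Theorem 3.** *Let $R=U=M$ be sufficiently large. For randomized algorithms with interval solves, the complexity of the NCE problem is*

$$\Omega\left(\frac{\log M}{(\log\log M)^2}\right)\quad\text{and}\quad O\left(\frac{\log M\cdot\log\log\log M}{(\log\log M)^2}\right).$$

The upper bounds share one idea. We group solutions into buckets of nearly equal slope. With a constant number of solves, we then either learn many bits of $\lambda^*$ or discard a bucket permanently.

Fix a *precision* $s\in\{3,4,\dots\}\cup\{\infty\}$ and let $\varepsilon=2^{-s}$. Two solutions on the same side share a *bucket* if their distances have equally many binary digits and agree in the leading $s+1$ digits. If there are at most $s+1$ digits, the distances must be equal. Any $x,x'$ in one bucket thus satisfy

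$$d(x)\le(1+\varepsilon)\,d(x').\tag{1}$$

For finite $s$, label a bucket by the number of digits, followed by the $s$ digits after the leading one, padded on the right with zeros. For $s=\infty$, label it by the distance. Labels have $\kappa$ bits, where

$$\kappa=s+\lceil\log(2+u)\rceil\ \text{ for finite } s,\qquad \kappa=\lceil\log(U+1)\rceil\ \text{ for } s=\infty.$$

On each side we regard all $2^\kappa$ strings as labels of possibly empty buckets. A range of consecutive labels corresponds to an interval of values of $x_j$.

**Definition 4.1** (Alive Bucket). *Given a bracket $(a,b]$, a foil bucket $A$ is alive if $v_A(b)\le G(b)$. A factual bucket $B$ is alive if $v_B(a)<F(a)$. All other buckets are dead.*

**Lemma 1.** *Dead buckets stay dead as the bracket shrinks. On each side there is an order of the buckets, depending only on the instance and $s$, in which the alive buckets always form a non-empty prefix.*

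*Proof.* For a non-empty foil bucket $A$, the function $v_A-G$ is decreasing. So $A$ is alive iff $b$ is at least a threshold determined by $A$. Order the foil buckets by increasing threshold.

For a non-empty factual bucket $B$, the function $v_B-F$ is increasing. So $B$ is alive iff $a$ is below a threshold determined by $B$. Order these buckets by decreasing threshold. On both sides, empty buckets come last.

Finally, $F(b)\le G(b)$ and $G(a)<F(a)$, so the buckets attaining $F(b)$ and $G(a)$ are alive. $\square$

We call this the *survival order*. It is used only in the analysis.

To *probe* a set of buckets on one side, we solve over their union, at weight $b$ for foils and at weight $a$ for factual solutions. The values $G(b)$ and $F(a)$ are known from two initial solves and the tests made so far. The probe therefore shows whether the set contains an alive bucket. If it does, the probe *succeeds*, and the returned solution lies in an alive bucket and is optimal within it. We call this solution a *witness*.

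A *round* takes a foil witness $x$ and a factual witness $y$ for the current bracket, and computes

$$\theta=\frac{g(x)-g(y)}{y_j-x_j},\qquad \rho=\varepsilon(b-a),\qquad a'=\lceil\theta-\rho\rceil-1,\qquad b'=\lceil\theta+\rho\rceil.$$

It then tests $a'$ and $b'$ in turn, skipping any value that is not strictly inside the bracket at that time.

**Lemma 2.** *After a round that starts from $(a,b]$, the bracket has length less than $2\varepsilon(b-a)+2$, or the bucket of one of the two witnesses is dead.*

*Proof.* Let $A$ and $B$ be the buckets of $x$ and $y$. We have $\ell_x(\theta)=\ell_y(\theta)$. Since both solutions are witnesses,

$$\ell_y(a)<F(a)\le\ell_x(a)\qquad\text{and}\qquad \ell_x(b)\le G(b)\le\ell_y(b).$$

Hence $a<\theta\le b$. Let $(\hat a,\hat b]$ be the new bracket. There are three cases.

a) Suppose $\hat a\ge b'$. Then $\hat a-a\ge\theta-a+\rho\ge(1+\varepsilon)(\theta-a)$. By (1) and the optimality of $y$ at $a$, every $y'\in B$ satisfies

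$$\ell_{y'}(\hat a)=\ell_{y'}(a)+d(y')(\hat a-a)\ge\ell_y(a)+d(y)(\theta-a)=\ell_y(\theta).$$

Moreover, $\ell_y(\theta)=\ell_x(\theta)\ge\ell_x(\hat a)\ge F(\hat a)$. Thus $B$ is dead.

b) Suppose $\hat b\le a'$. Then $\hat b<\theta-\rho$, so $b-\hat b\ge(1+\varepsilon)(b-\theta)$. By (1) and the optimality of $x$ at $b$, every $x'\in A$ satisfies

$$\ell_{x'}(\hat b)=\ell_{x'}(b)+d(x')(b-\hat b)\ge\ell_x(b)+d(x)(b-\theta)=\ell_x(\theta).$$

Since $d(y)\ge1$, we have $\ell_x(\theta)=\ell_y(\theta)>\ell_y(\hat b)\ge G(\hat b)$. Thus $A$ is dead.

c) Otherwise $\hat a<b'$ and $\hat b>a'$. Neither $a'$ nor $b'$ is strictly inside the new bracket, so $a'\le\hat a<\hat b\le b'$. Finally, $b'-a'<2\rho+2$. $\square$

Our algorithms perform rounds until the bracket has length at most 4, and finish by binary search. They differ only in how they find witnesses. A probe is *extra* if it does not supply a witness to a round.

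**Proposition 1.** *If the witnesses used in rounds come from $N$ distinct buckets and there are $P$ extra probes, then $\lambda^*$ is found with $O(1+N+P+L/s)$ solves.*

*Proof.* By Lemma 1, at most $N$ rounds kill the bucket of a witness. By Lemma 2, every other round leaves a bracket of length at most $\max\{4,\ 4\varepsilon(b-a)\}$. There are at most $1+L/(s-2)$ such rounds. Each round uses two probes and at most two tests. $\square$

### 4.2 Solving NCE Problems

*Proof of the upper bound in Theorem 2.* In every round, probe each side as a whole. These are plain solves, and $N\le2^{\kappa+1}$ and $P=0$. Taking $s=\infty$ gives $O(U)$ solves. If $L\ge u$, taking $s=3+\lfloor\frac12\log(L/u)\rfloor$ gives

$$O\big(\sqrt{Lu}+L/s\big)=O\big(L/\log(2+L/u)\big)$$

solves. If $L<u$, binary search meets this last bound. $\square$

Sampling reduces $N$ from $O(2^\kappa)$ to $O(\kappa)$. We use the random parity constraints of Valiant and Vazirani [1986], with an analysis in the style of Clarkson and Shor [1989].

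*Proof of the upper bound in Theorem 1.* On each side, draw independent sets of labels $T_0,\dots,T_\kappa$. The set $T_k$ is the union of the solution sets of two independent, uniformly random systems of $\kappa-k$ affine equations over $\mathbb F_2$. In particular, $T_\kappa$ contains every label.

Each side keeps a counter $k$, which starts at 0 and is never reset. To obtain a witness, probe $T_k$. If the probe fails, increment $k$ and try again. A probe of $T_\kappa$ always succeeds, so $P\le2\kappa$.

We now bound $\mathbb E N$. Let $p_k=2^{k-\kappa}$. Each label satisfies a random system of $\kappa-k$ equations with probability $p_k$, and these events are pairwise independent. Among $i$ fixed labels, let $Y$ count those satisfying the system, and put $\mu=ip_k$. Then $\mathbb EY=\mu$ and $\mathbb EY^2\le\mu+\mu^2$. By Cauchy–Schwarz, $\Pr[Y>0]\ge\mu/(1+\mu)$. Therefore

$$\Pr[T_k\text{ contains none of the } i \text{ labels}]\le(1+ip_k)^{-2}.\tag{2}$$

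Suppose the $i$th bucket in the survival order supplies a witness while the counter is $k\ge1$. This bucket belongs to $T_k$. At that time the first $i$ buckets are alive and all buckets of $T_{k-1}$ are dead, so $T_{k-1}$ contains none of the first $i$.

The survival order does not depend on the samples. By (2), the expected number of buckets supplying a witness at counter $k$ is thus at most

$$\sum_{i\ge1}\frac{2p_k}{(1+ip_{k-1})^2}\le\int_0^\infty\frac{2p_k\,dt}{(1+tp_{k-1})^2}=\frac{2p_k}{p_{k-1}}=4.$$

At counter 0 it is at most $\mathbb E|T_0|\le2$. Hence $\mathbb EN\le8\kappa+4$, and Proposition 1 gives $O(\kappa+L/s)$ expected solves.

The choice $s=3+\lfloor\sqrt L\rfloor$ gives $O(\sqrt L+\log u)$. The choice $s=\infty$ gives $O(u)$, and binary search gives $O(L)$. We use the best of the three.

The first choice is needed only when $\sqrt L\le u$, so $\kappa=O(u)$ whenever we sample. Membership in a probed domain is then decided by a Boolean circuit of size $u^{O(1)}$ on the binary digits of $x_j$. Each gate can be encoded by one binary variable and $O(1)$ linear constraints. $\square$

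For interval solves, we find witnesses by the random-order recursion of Chan [1999].

*Proof of the upper bound in Theorem 3.* Let $q=\lceil\sqrt{\kappa\log\kappa}\rceil$. Reading labels $q$ bits at a time arranges the buckets of a side as the leaves of a tree. The tree has depth $D=\lceil\kappa/q\rceil$ and at most $r=2^q$ children per node. The buckets below any node can be probed with an interval solve.

List the children of each node in an independent, uniformly random order, and traverse the tree depth first. At an internal node, probe each child in turn and enter it only if the probe succeeds. At a leaf, probe it once per round, supplying that round's witness, until a probe fails. When the traversal leaves a node, all buckets below it are dead. By Lemma 1, it never leaves the root.

A child is entered only if it has an alive bucket while its earlier siblings have none. Its first bucket in the survival order must then precede all buckets of those siblings. For the $i$th listed child, this event has probability $1/i$ and depends only on the order drawn at its parent.

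Since $\sum_{i\le r}1/i\le1+q$, the expected number of nodes entered at depth $t$ is at most $(1+q)^t$. Each entered node contributes at most $r$ to $N+P$, so

$$\mathbb E[N+P]\le r(D+1)(1+q)^D=2^{O(\sqrt{\kappa\log\kappa})}.$$

Here $u=L=\log M$. Take $s=\lfloor\gamma\log^2L/\log\log L\rfloor$ for a constant $\gamma>0$. For large $M$, we have $\kappa\le2s$ and $\kappa\log\kappa\le5\gamma\log^2L$. A small enough $\gamma$ gives $\mathbb E[N+P]\le\sqrt L$. Proposition 1 then gives $O(L/s)$ expected solves. $\square$

**Extensions.** The bound $R$ need not be known. Let $\delta=\lambda^*-c_j$, and test $c_j+2^{2^i}$ for $i=1,2,\dots$ until a foil is optimal. This takes $O(\log\log(\delta+4))$ tests and yields $R\le\max\{4,\delta^2\}$. So $O(\sqrt{\log(\delta+1)}+\log\log U)$ expected domain solves suffice.

The proofs also apply to any function $g:X\to\mathbb N_0$, linear or not. This lets us handle the foil constraint $x_j\ge m_0$, for which only a decrease of $c_j$ can help. If no foil is optimal at weight 0, there is no explanation. Otherwise, substitute $x_j'=U-x_j$ and $\lambda'=c_j-\lambda$. Up to a term independent of $x$, the objective becomes $c\cdot x+\lambda'x_j'$, and the algorithms apply with the bracket $(0,c_j]$.

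## 5 Lower Bounds

All the lower bounds come from one family of instances with two variables. In these instances the answer is hidden in a chain of nested windows, and we show that a solve reveals few of them.

### 5.1 Hard Instances

For an integer $w\ge1$, call integers $d_1<\dots<d_K$ in $[U]$ *$w$-spread* if $d_{i+1}\ge(1+1/w)d_i$ for all $i<K$.

**Proposition 2.** *Suppose $[U]$ contains $K$ integers that are $w$-spread, and let $h\ge1$ be an integer with $(2w+3)^h\le R$. Then $\Omega(h)$ solves are needed in each of the following cases.*

1. *$K\ge2^h$, for randomized algorithms with domain solves.*
2. *$K\ge2h+1$, for randomized algorithms with plain solves.*
3. *$K\ge2h+1$, for deterministic algorithms with domain solves.*
4. *$h=2^D-1$ for an integer $D$ and $K\ge(2Dh)^D$, for randomized algorithms with interval solves.*

Let $\beta=2w+3$. An instance is specified by two chains.

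- The *windows* are real intervals $J_0\supset\dots\supset J_h$ of lengths $|J_k|=\beta^{h-k}$. Here $J_0=[0,\beta^h]$, and $J_{k+1}$ is either the leftmost or the rightmost subinterval of $J_k$ of the required length. Let $\theta_k$ be the right endpoint of $J_k$.
- The *index sets* are $[K]=I_0\supseteq\dots\supseteq I_h\ne\emptyset$. The *level* of $i$ is $\operatorname{lev}(i)=\max\{k:i\in I_k\}$.

Take $c=(0,1)$, $j=1$, $m_0=U-1$ and

$$X=\{(U,0)\}\cup\{(U-d_i,\ d_i\theta_{\operatorname{lev}(i)}):i\in[K]\}.$$

The solver breaks ties towards smaller $x_1$. The only factual solution is $(U,0)$. Relative to it, foil $i$ costs

$$d_i(\theta_{\operatorname{lev}(i)}-\lambda).\tag{3}$$

As $R\ge\theta_0\ge\dots\ge\theta_h\ge1$, the instance is valid and $\lambda^*=\theta_h$. The original optimum is always $(U,0)$. The two choices of $J_h$ within $J_{h-1}$ give different answers.

Call $\lambda$ *far* from $J_k$ if its distance to $J_k$ exceeds $w|J_k|$. The two candidates for $J_{k+1}$ are $(2w+1)|J_{k+1}|$ apart, so every $\lambda$ is far from at least one of them. A solve $(\lambda,S)$ *admits* foil $i$ if $U-d_i\in S$.

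**Lemma 3.** *Suppose $\lambda$ is far from $J_k$ and the solve $(\lambda,S)$ admits some foil of $I_k$. Among the admitted foils of $I_k$, the unique cheapest is the one of largest index if $\lambda$ is above $J_k$, and the one of smallest index otherwise.*

*Proof.* Let $i'<i$ be in $I_k$. Both $\theta_{\operatorname{lev}(i')}$ and $\theta_{\operatorname{lev}(i)}$ lie in $J_k$, so

$$|\theta_{\operatorname{lev}(i')}-\lambda|\le|\theta_{\operatorname{lev}(i)}-\lambda|+|J_k|<(1+1/w)\,|\theta_{\operatorname{lev}(i)}-\lambda|.$$

Since $d_i\ge(1+1/w)d_{i'}$, the absolute value of (3) is strictly larger for $i$ than for $i'$. Both costs are negative if $\lambda$ is above $J_k$, and both are positive otherwise. $\square$

We call this cheapest foil the *extreme* foil of $I_k$ for the solve.

*Proof of Proposition 2.* By discarding some $d_i$, assume that the bound on $K$ holds with equality.

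For the randomized cases we use the averaging argument of Yao [1977]. Suppose an algorithm succeeds with probability at least $2/3$ and uses at most $T$ expected solves on every instance. Stop it after $Q=\lfloor24T\rfloor$ solves. By Markov's inequality it still succeeds with probability at least $5/8$. For any distribution of instances, some fixing of its random bits does as well.

It therefore suffices to give a distribution on which every deterministic algorithm with at most $Q$ solves has

$$\Pr[\text{success}]\le\frac12+\frac{2Q}{h},\tag{4}$$

since this forces $Q\ge h/16$. In each distribution, the windows are chosen by fair coins, independently of each other and of the index sets.

*Cases 1 and 2.* In case 1, let $I_{k+1}$ be the lower or upper half of $I_k$, chosen by a fresh fair coin. In case 2, let $I_k=\{k+1,\dots,2h+1-k\}$.

We reveal the instance in stages. At stage $k$, the windows and index sets with subscripts at most $k$ are known. For each solve $(\lambda,S)$ we take two steps, never going beyond stage $h$.

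- Step A: advance until $\lambda$ is far from the current window.
- Step B: if the solve admits a foil of the current index set, let $e$ be its extreme foil, and advance until $e$ has left the index set.

The revealed data now determine the solver's reply. This is clear at stage $h$. Otherwise, Lemma 3 excludes every foil other than $e$ in the index set reached in Step A. The costs of $e$ and of all solutions outside that set are known.

Each advance ends Step A with conditional probability at least $1/2$. In case 1 the same holds for Step B. In case 2 a plain solve admits all foils or none, so $e$ is an endpoint of the index set and leaves after one advance.

Thus each solve costs at most four stages in expectation, and stage $h$ is reached with probability at most $4Q/h$. If it is not reached, the coin for $J_h$ is unrevealed, and the output is correct with conditional probability at most $1/2$. This proves (4).

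*Case 3.* An adversary builds the chains as the algorithm runs. On a solve $(\lambda,S)$ at stage $k$, it chooses $J_{k+1}$ so that $\lambda$ is far from it, and sets $I_{k+1}=I_k$. It then chooses $J_{k+2}$ arbitrarily, and obtains $I_{k+2}$ by deleting the extreme foil of $I_{k+1}$, if there is one.

As above, this determines the reply. If the algorithm stops after fewer than $h/2$ solves, the index set is non-empty and $J_h$ is still free. Two instances with different answers then agree with all replies.

*Case 4.* Let $r=2Dh$, and identify $[K]$ with the strings $[r]^D$ in lexicographic order. Arrange $1,\dots,h$ as a perfect binary search tree with its root at depth 1. Give each node $t$ an independent uniform symbol $\sigma_t\in[r]$.

A string $z$ walks down from the root. At a node $t$ of depth $i$, it turns right if $z_i=\sigma_t$, and left otherwise. Let $\operatorname{lev}(z)$ be the last node at which it turns right, or 0 if there is none. This defines the sets $I_k=\{z:\operatorname{lev}(z)\ge k\}$, and $I_h\neq\emptyset$. The strings of level $k$ follow a common path $\pi_k$, which turns right at its nodes $t\le k$ and left at its nodes $t>k$.

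**Claim.** *Fix $k$, the symbols $\sigma_1,\dots,\sigma_k$, and an interval $W$ of strings. With probability at most $1/h$, the set $W\cap I_k$ is non-empty and its first string has level greater than $k$. The same holds for its last string.*

To prove the claim, suppose the first string $z$ has level greater than $k$. Its walk leaves $\pi_k$ by turning right at some node $t>k$ of depth $i$, so $z_i=\sigma_t$.

A *block* is the set of strings with a given prefix of length $i$. Call it *good* if the prefix matches the symbols of all nodes $t'\le k$ above $t$ on $\pi_k$. The block of $z$ is good. Every good block contains a string of $I_k$. Indeed, extend its prefix to match the remaining nodes $t'\le k$ of $\pi_k$. The resulting walk can leave $\pi_k$ only to the right.

If two good blocks meeting $W$ preceded the block of $z$, the later one would lie inside $W$. It would contain a string of $I_k$ before $z$, a contradiction. So $z$ is in one of the first two good blocks meeting $W$.

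For a given $t$, these two blocks are determined by the fixed data, and they allow at most two values of $\sigma_t$. A union bound over the at most $D$ choices of $t$ gives probability at most $2D/r=1/h$. The argument for the last string is symmetric, and the claim follows.

Now consider a *simulated* run of the algorithm. For each solve, perform only Step A, reaching some stage $k$. Reply using the truncated instance in which every walk turns left at all nodes greater than $k$. This reply depends only on $J_0,\dots,J_k$ and $\sigma_1,\dots,\sigma_k$. The remaining coins and symbols therefore stay independent and uniform.

Each solve costs at most two stages in expectation. The simulated run thus reaches stage $h$ with probability at most $2Q/h$, and outputs $\theta_h$ with probability at most $1/2+Q/h$.

Truncation preserves the factual solution and all foils of level at most $k$. It lowers the levels of the other foils, which cannot decrease their costs. With our tie-breaking rule, a simulated reply can therefore differ from the true reply only if the true reply is a foil of level greater than $k$.

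In that event $k<h$, so $\lambda$ is far from $J_k$. By Lemma 3, the true reply is then the extreme foil of $I_k$. The admitted strings form an interval, and the revealed data determine whether the extreme foil is the first or the last one. By the claim, the event has probability at most $1/h$ for each solve. The true and simulated runs thus differ with probability at most $Q/h$, which proves (4). $\square$

### 5.2 Choosing the Parameters

Instances with different answers exist for all $R,U\ge4$, so $\Omega(1)$ solves are always needed. We may therefore assume that each bound to be proved exceeds a large constant. We use two spread sequences.

- (i) For $K\le U$, the integers $1,\dots,K$ are $K$-spread.
- (ii) For a positive integer $p\le\sqrt U$, consider the numbers $f2^e$ with integers $p\le f<2p$ and $0\le e<\lfloor u/2\rfloor$. They lie in $[U]$, they are $2p$-spread, and there are $p\lfloor u/2\rfloor\ge pu/4$ of them.

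*Proof of the lower bound in Theorem 1.* Apply case 1 of Proposition 2. Sequence (i) with $K=w=2^h$ can be used whenever $h\le u$ and $h(h+2)\le L$. This gives $\Omega(\min\{u,\sqrt L\})$, which suffices if $\sqrt L\ge\log u$. Sequence (ii) with $p=1$ gives $\Omega(\min\{\log u,L\})$, which suffices otherwise. $\square$

*Proof of the lower bounds in Theorem 2.* Apply cases 2 and 3, and let $p=\lceil L/u\rceil$. If $p\le\sqrt U$, sequence (ii) has at least $L/4$ terms and permits $h=\Omega(L/\log(4p+3))$.

Otherwise $U<p^2$, and sequence (i) with $K=U$ permits $h=\Omega(\min\{U,\ L/\log(2p^2+3)\})$. Both denominators are $O(\log(2+L/u))$. $\square$

*Proof of the lower bound in Theorem 3.* Apply case 4 to sequence (i), with $h=2^D-1$ and $K=w=(2Dh)^D=2^{O(D^2)}$. We need $(2K+3)^h\le M$, which also ensures $K\le M$. This holds whenever $2^DD^2$ is at most a small constant times $\log M$. The largest such $D$ gives $h=\Omega(\log M/(\log\log M)^2)$. $\square$

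## 6 Discussion and Limitations

Our bounds count solves and do not measure running time. The constraints added in Theorem 1 are small and concern only the questioner's variable, so an integer program remains an integer program of similar size. They may nevertheless slow a solver down, or destroy structure that a specialized solver needs. The algorithm of Theorem 2 avoids this issue, since it uses the same models as binary search. We have not optimized constants or run experiments.

The lower bounds treat the solver as a black box. They do not apply to methods that inspect the constraints defining $X$ or the solver's search tree.

Theorems 1 and 2 are tight for all $R,U\ge4$. Theorem 3 is stated for $R=U$ and leaves a gap of a factor $\log\log\log M$, which we have not closed. All of the results concern a single mutable weight.

## 7 Related Work

The closest work is Korikov *et al.* [2021], to whom the problem, its monotonicity and the logarithmic bound are due. Korikov and Beck [2021; 2023] treat several mutable weights by constraint generation. Later work allows mutable constraints in linear programs [Kurtz *et al.*, 2026] and integer programs [Engelhardt *et al.*, 2025; Goerigk *et al.*, 2026]. General versions of the problem are $\Sigma_2^p$-complete [Engelhardt *et al.*, 2025; Grüne *et al.*, 2026]. We know of no result in this literature that improves the logarithmic number of solves for one weight or bounds it from below.

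The problem is also related to parametric optimization. The weight $\lambda^*$ is the ceiling of the optimal Lagrange multiplier for the constraint $x_j\le m_0+\frac12$. Searching for such a multiplier by intersecting two cost lines, as our rounds do, goes back to Handler and Zang [1980]. Mehlhorn and Ziegelmann [2000] proved a logarithmic bound for that method.

When one side has a single solution, finding $\lambda^*$ is a fractional optimization problem. The Newton–Dinkelbach method [Dinkelbach, 1967] and its accelerated form [Dadush *et al.*, 2023] then apply. Iteration bounds of the log/log log type are known for this method [Radzik, 1998], and the upper bound of Theorem 2 can be viewed as a two-sided counterpart.

For concave decreasing functions with slopes in a fixed range, Wang *et al.* [2026] show that the best deterministic root-finding error after $Q$ first-order queries is $\exp(-Q\log_e Q+O(Q))$. This is a continuous relative of the deterministic plain case of Theorem 2. Their adversary, like ours, keeps the root away from each query. Their result does not cover randomization or restricted domains.

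In our setting, these parametric methods use only plain solves. By Theorem 2, every such method needs $\Omega(\log M)$ solves when $R=U=M$, whereas Theorem 1 achieves $O(\sqrt{\log M})$.

## 8 Conclusion

We have determined, up to constant factors, how many black-box solves a single-weight counterfactual explanation requires, both with plain solves and with domain solves. When the weight and the variable have equally large ranges, binary search is optimal among deterministic algorithms. Random restrictions on the questioner's variable reduce its logarithmic number of solves to the square root of that number, and no algorithm with such solves does asymptotically better.
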